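\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\z{\mathbf{z}}
\def\w{\mathbf{w}}
\def\u{\mathbf{u}}
\def\e{\mathbf{e}}
\def\g{\mathbf{g}}
\def\h{\mathbf{h}}
\def\K{\mathcal{K}}
\def\PP{\mathcal{P}}

\title{Exact Step-size Conditions for Distributed Optimization\\ with Flow-tracker Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Touri and Gharesifard proved that gradient feedback drives every flow-tracker dynamics to a minimizer of a sum of convex functions, provided that the gradients are bounded and the step-size $\alpha$ is non-increasing, non-integrable and square integrable. We keep their feedback and prove convergence for linearly growing gradients, non-monotone step-sizes, and observers without an exponential rate. For $\nu$-H\"older gradients, square integrability relaxes to $\int\alpha^{2+\nu}<\infty$. For $\nu>0$ we also prove a converse that applies to individual linear trackers: under a condition on the lag of the observer, a tracker solves all such problems if and only if its error $e$ on linear objectives satisfies $\int\alpha\|e\|^{1+\nu}<\infty$. For averaging on any weight-balanced time-varying network, and for push-sum on any network of class $P^*$, the exact condition is $\sum_kA_k^{2+\nu}<\infty$. Here $A_k$ is the integral of $\alpha$ over the $k$th period in which every cut accumulates unit flow.
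\end{abstract}

\section{Introduction}\label{sec:intro}

In consensus-based distributed optimization, each agent mixes its state with those of its neighbors and follows the gradient of a private convex function. The private gradients need not vanish at a minimizer of the sum, so they keep pulling the agents apart, and the step-size determines how much disagreement remains. When the minimizer is not unique, this disagreement can move the agents along the optimal set forever. The subject of this paper is the set of step-sizes for which they settle at one point. We first recall what is known in discrete and in continuous time.

\emph{Discrete-time dynamics:} For the distributed subgradient method~\cite{NOz}, its push-sum version~\cite{NOl}, and the unified scheme of~\cite{CKY}, the standard results on convergence to one minimizer use square summable step-sizes. Wang and Ren~\cite{WR} study step-sizes that are only vanishing and non-summable. We will see that, in continuous time, these two properties do not force convergence to one point. Summability of cubes appears for random reshuffling on smooth functions, where it makes the gradients vanish~\cite{LMQ}. The separation principles of~\cite{Han,CMN} allow constant step-sizes, but they redesign the algorithm so that additional averages are tracked.

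\emph{Continuous-time dynamics:} On a fixed undirected graph, averaging with gradient feedback is a penalized gradient flow, which Attouch and Czarnecki~\cite{AC} treat under a hypothesis that amounts here to square integrability. Saddle-point dynamics converge on fixed graphs with a constant step-size~\cite{WE,GC}. The closest work to ours is that of Touri and Gharesifard~\cite{TG}, who introduced flow trackers as a common model for averaging, push-sum and saddle-point dynamics. Their main result~\cite[Theorem~4.1]{TG} gives convergence to a minimizer for every flow tracker, assuming bounded gradients and a non-increasing step-size in $L^2\setminus L^1$. It requires exponential mixing, although consensus itself holds under much weaker conditions on the flow across cuts~\cite{HT,MG,TN}.

\subsection{Statement of contributions}
Our first contribution, Theorem~\ref{thm:main}, contains~\cite[Theorem~4.1]{TG} and weakens its assumptions on the objective, the step-size and the observer. The feedback law is unchanged. Our second contribution, Theorem~\ref{thm:exact}, is a converse for H\"older gradients. In it the tracker and the step-size are given, and only the objective functions are constructed. As a consequence, we obtain a necessary and sufficient graph-theoretic condition for averaging and push-sum. We are not aware of an earlier converse of this kind. We also show that our growth exponent and lag exponent cannot be improved, and that the converse fails at H\"older exponent zero.

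Several ingredients come from earlier work. The quadratic Lyapunov function is that of~\cite{TG}, and the passage from cluster points to limits is Opial's~\cite{Op}. That a shifted gradient of a smooth convex function causes only a second-order error is familiar from~\cite{DGN}. Comparison with a run whose gradients are frozen at a minimizer is used for random reshuffling in~\cite{MKR}. Measuring time by flows across cuts follows~\cite{MG,TN}, and the weighted variance is from~\cite{TN}. Convex functions whose shape changes from scale to scale are a known source of counterexamples~\cite{BP}.

\subsection{Organization}
Sections~\ref{sec:prelim} and~\ref{sec:problem} fix the notation and the problem. Section~\ref{sec:main} states the main results, and Section~\ref{sec:impl} applies them. The proofs are collected in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} lists what remains open.

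\section{Mathematical Preliminaries}\label{sec:prelim}

We write $[n]=\{1,\dots,n\}$ and $\one$ for the all-one column vector. A bold letter such as $\x$ is an $n\times d$ matrix with rows $x_i$ and average row $\bar x$. We call $\g$ \emph{zero-sum} if $\sum_ig_i=0$. Vectors and bold matrices carry the Euclidean norm, and $n\times n$ kernels carry the operator norm. The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

A \emph{step-size} is a locally integrable function $\alpha:[0,\infty)\to[0,\infty)$ with $\int_0^\infty\alpha=\infty$. We write $L^s_\alpha$ for the space $L^s$ of the measure $\alpha(t)\,dt$. Given $\nu\in[0,1]$, we set
\[
q=1+\nu,\qquad q'=\frac{1+\nu}{\nu},\qquad m=\frac{1+\nu}{1-\nu},
\]
where division by zero gives $\infty$. Thus $1/q+1/q'=1$, $1/m+2/q'=1$ and $m\ge q$.

\section{Problem Formulation}\label{sec:problem}

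Agent $i\in[n]$ knows a convex function $f_i:\R^d\to\R$, and the network has to minimize $F=\sum_if_i$. We always assume that the set $X^*$ of minimizers is nonempty, and we write $F^*$ for the minimum.

\begin{assumption}[Assumption on the Objective Function]\label{as:f}
There are $\nu\in[0,1]$ and $H>0$ such that
\[
\|\xi-\xi'\|\le H\|x-x'\|^\nu(1+\|x\|+\|x'\|)^{1-\nu}
\]
for all $i\in[n]$, $x,x'\in\R^d$, $\xi\in\partial f_i(x)$ and $\xi'\in\partial f_i(x')$, with the convention $0^0=1$.
\end{assumption}

For $\nu=1$ the gradients are Lipschitz. For $\nu=0$ the assumption only says that the subgradients grow at most linearly, and $\nabla f_i(y_i(t))$ then stands for any measurable selection of subgradients.

For the converse results we use a small class of problems. Given $\nu\in(0,1]$, let $\PP_\nu$ consist of the problems with $d=2$, bounded and globally $\nu$-H\"older gradients, and $X^*=[-1,1]\times\{0\}$. They satisfy both Assumption~\ref{as:f} and the assumption on the objective in~\cite{TG}.

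\section{An Exact Criterion for Gradient Feedback}\label{sec:main}

As in~\cite{TG}, consider a possibly nonlinear control system in which agent $i$ has a state $x_i\in\R^d$, an auxiliary state $w_i$, an input $u_i\in\R^d$ and an output $y_i\in\R^d$. It comes with a set of admissible initial conditions. The \emph{error} of a run is $\e=\y-\one\bar x$.

\begin{definition}\label{def:tracker}
Let $\kappa:[0,\infty)^2\to[0,\infty)$ be bounded, measurable and symmetric, with $\kappa(t,s)\to0$ as $t\to\infty$ for each $s$. The system is a \emph{tracker with kernel $\kappa$} if:
\begin{enumerate}[I.]
\item each agent uses only its own variables and the states of its current neighbors;
\item $\dot{\bar x}=c_1\sum_iu_i$ for a constant $c_1>0$;
\item for each admissible initial condition there is $b\geq0$ such that every run satisfies
\[
\|\e(t)\|\le b\,\kappa(t,0)+\int_0^t\kappa(t,s)\|\u(s)\|\,ds .
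\]
\end{enumerate}
\end{definition}

The \emph{flow trackers} of~\cite{TG} are the case $\kappa(t,s)=c_2\lambda^{|t-s|}$ with $0<\lambda<1$. As in the proof there, III is understood to hold for closed-loop inputs. We study the feedback
\begin{equation}\label{eq:fb}
u_i(t)=-\alpha(t)\nabla f_i(y_i(t)).
\end{equation}
Solutions are taken on $[0,\infty)$ with locally bounded outputs, and their existence is presupposed, as in~\cite{TG}. Under Assumption~\ref{as:f}, properties II and III and Gronwall's inequality exclude finite escape of the outputs. We say that~\eqref{eq:fb} \emph{solves} a problem if, for every solution from every admissible initial condition, there is $x^*\in X^*$ with $y_i(t)\to x^*$ for all $i$.

Two quantities govern the closed loop. The first is the \emph{lag}
\[
\mu(t)=\int_0^\infty\kappa(t,s)\alpha(s)\,ds .
\]
The second measures the error caused by constant gradients. Given an initial condition and a zero-sum $\g$, a function $\delta\geq 0$ is a \emph{bias bound} if every run satisfies
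\begin{equation}\label{eq:bias}
\|\e(t)\|\le\delta(t)+\int_0^t\kappa(t,s)\|\u(s)+\alpha(s)\g\|\,ds .
\end{equation}
By III, one bias bound is always
\begin{equation}\label{eq:trivial}
\delta(t)=b\,\kappa(t,0)+\|\g\|\mu(t),
\end{equation}
but much smaller ones can exist.

\begin{assumption}[Assumption on the Lag]\label{as:lag}
The lag is bounded, tends to zero, and belongs to $L^m_\alpha$.
\end{assumption}

For $\nu=1$ the last requirement follows from the first. In that case every bounded vanishing step-size satisfies the assumption for every flow tracker. Our main result is the following.

\begin{theorem}\label{thm:main}
Consider a tracker and a step-size, and let Assumptions~\ref{as:f} and~\ref{as:lag} hold. Suppose that every admissible initial condition and every zero-sum $\g$ have a bounded bias bound $\delta$ with
\[
\delta(t)\to0\qquad\text{and}\qquad\int_0^\infty\alpha(t)\delta(t)^{1+\nu}dt<\infty .
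\]
Then~\eqref{eq:fb} solves the problem, and $\int_0^\infty\alpha(t)(F(y_i(t))-F^*)\,dt<\infty$ for all $i$. The same conclusions hold in each of the following situations.
\begin{enumerate}[(a)]
\item $\nu=1$, and the condition $\mu\to0$ is relaxed to $\limsup_{t\to\infty}\mu(t)<1/H$.
\item The solution considered has bounded outputs, and Assumption~\ref{as:f} is only required on each bounded set, with $H$ depending on the set.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:flow}
Under Assumption~\ref{as:f}, the feedback~\eqref{eq:fb} solves the problem for every flow tracker and every step-size with $\int_0^\infty\alpha^{2+\nu}<\infty$.
\end{corollary}

The case $\nu=0$ already gives~\cite[Theorem~4.1]{TG} without differentiability or monotonicity of $\alpha$, and with linear growth in place of bounded gradients. By Jensen's inequality, the $\alpha$-weighted time average of $y_i$ has optimality gap $O(1/\int_0^t\alpha)$. For $\nu=1$ and $\alpha(t)=(t+2)^{-1/3}/\log(t+2)$ this is $O(t^{-2/3}\log t)$, whereas square integrability forces $\int_0^t\alpha=o(\sqrt t)$.

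We turn to the converse. A system is \emph{linear} if each of the $d$ coordinates runs a copy of one scalar system, whose output for any locally integrable input is
\begin{equation}\label{eq:linear}
y(t)=y^{\rm free}(t)+\int_0^t\Psi(t,s)u(s)\,ds\in\R^n .
\end{equation}
Here $\Psi$ is continuous, and $y^{\rm free}$ is continuous and determined by the initial condition. For a linear tracker we require that the error kernel $E=\Psi-c_1\one\one^T$ satisfy $\|E\|\le\kappa$. A linear system is \emph{centered} if $\min_iy_i\le\bar x\le\max_iy_i$ in every scalar run. A \emph{test run} is a scalar run with input $-\alpha(t)g$, where $g\in\R^n$ is zero-sum. It is the closed loop for the linear objectives $f_i(x)=g_ix$. We write $e^g$ for its error.

\begin{theorem}\label{thm:exact}
Let $\nu\in(0,1]$. Consider a centered linear tracker and a step-size satisfying Assumption~\ref{as:lag}. The following are equivalent.
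\begin{enumerate}[(i)]
\item The feedback~\eqref{eq:fb} solves every problem satisfying Assumption~\ref{as:f} with exponent $\nu$, in every dimension.
\item It solves every problem in $\PP_\nu$.
\item Every test run satisfies $\int_0^\infty\alpha(t)\|e^g(t)\|^{1+\nu}dt<\infty$.
\end{enumerate}
\end{theorem}

\section{Implications}\label{sec:impl}

\subsection{Distributed Optimization using Averaging and Push-Sum}
Let $n\ge2$. Let $L(t)$ be measurable and locally bounded, with zero column sums and $a_{ij}:=-L_{ij}\ge0$ for $i\ne j$. The push-sum dynamics is
\begin{equation}\label{eq:push}
\dot\x=-L(t)\x+\u,\qquad\dot w=-L(t)w,\qquad w(0)=\one,\qquad y_i=x_i/w_i .
\end{equation}
We assume that $w_i(t)\ge p^*>0$ for all $i$ and $t$, which holds for the flows of class $P^*$ considered in~\cite{TG}. On a weight-balanced network $w\equiv\one$, and~\eqref{eq:push} is the averaging dynamics. No connectivity is assumed.

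For a nonempty proper subset $S\subset[n]$, let $a_S=\sum_{i\in S,j\notin S}(a_{ij}+a_{ji})$. Set $t_0=0$ and
\[
t_{k+1}=\inf\Big\{t>t_k:\ \min_S\int_{t_k}^ta_S\ge1\Big\},\qquad A_k=\int_{t_k}^{t_{k+1}}\alpha .
\]
If $t_{k+1}=\infty$, the sequence stops and $A_k=\infty$.

\begin{theorem}\label{thm:push}
Consider~\eqref{eq:push} with any step-size.
\begin{enumerate}[(i)]
\item If $\nu\in[0,1]$ and $\sum_kA_k^{2+\nu}<\infty$, then~\eqref{eq:fb} solves every problem with locally $\nu$-H\"older gradients. No growth condition is needed, and for $\nu=0$ all real-valued convex functions are allowed.
\item If $\nu\in(0,1]$ and $\sum_kA_k^{2+\nu}=\infty$, then some problem in $\PP_\nu$ is not solved.
\end{enumerate}
\end{theorem}

Thus a valid step-size exists exactly when every cut carries infinite total flow, in which case one can take $A_k=1/(k+1)$. Suppose now that $L$ is bounded and that every cut carries unit flow in every window of some fixed length. Then the lengths $t_{k+1}-t_k$ lie between two positive constants, and for non-increasing $\alpha$ the criterion reads $\int\alpha^{2+\nu}<\infty$. For $\nu>0$, Corollary~\ref{cor:flow} is therefore sharp on \emph{each} such network, including two agents joined by a fixed edge.

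\subsection{Distributed Optimization using Time-invariant and Saddle-Point Dynamics}
Consider a linear flow tracker whose error kernel depends only on $t-s$, and let $E_0=\int_0^\infty E(s)\,ds$.

\begin{theorem}\label{thm:lti}
Let $\alpha$ be a non-increasing step-size.
\begin{enumerate}[(i)]
\item Suppose that $E_0g=0$ for all zero-sum $g$, and let Assumption~\ref{as:f} hold. Then~\eqref{eq:fb} solves the problem if $\nu<1$ and $\int\alpha^{2/(1-\nu)}<\infty$, or if $\nu=1$ and $\lim\alpha<|\log\lambda|/(2c_2H)$.
\item Suppose that $E_0g\ne0$ for some zero-sum $g$, that the tracker is centered, and that $\alpha\to0$. Then~\eqref{eq:fb} solves all problems with Lipschitz gradients if and only if $\int\alpha^3<\infty$.
\end{enumerate}
\end{theorem}

For example, take the saddle-point dynamics
\[
\dot\x=-aL\x-L\w+\u,\qquad\dot\w=L\x,\qquad\y=\x
\]
on a fixed, strongly connected, weight-balanced graph, with $a\ge2$. The eigenvalues of its disagreement dynamics are the products of the roots of $s^2+as+1$, which are negative, with the nonzero eigenvalues of $L$. It is therefore a flow tracker. The steady disagreement under a constant input satisfies $L\x=0$, so $E_0=0$ and part (i) applies. Hence our framework also covers small constant step-sizes for this dynamics, a regime known from~\cite{WE,GC} and excluded in~\cite{TG}.

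\subsection{The Role of the Hypotheses}
The exponents in Assumptions~\ref{as:f} and~\ref{as:lag} cannot be improved. To see this, take $n=1$ and
\begin{equation}\label{eq:one}
\dot x=u,\qquad\dot w=x-w,\qquad y=2w-x,\qquad w(0)=x(0).
\end{equation}
Its error obeys $\dot e=-e-2u$ with $e(0)=0$. So it is a linear flow tracker, and $\delta=0$ is a bias bound.

\begin{proposition}\label{prop:sharp}
Consider~\eqref{eq:one} with the feedback~\eqref{eq:fb}.
\begin{enumerate}[(i)]
\item If $d=1$, $f'(y)=|y|^\epsilon y$ with $\epsilon>0$, and $\alpha$ is non-increasing, then some solution escapes in finite time.
\item If $0<\nu<1$ and $\alpha(t)=(1+t)^{-a}$ with $0<a\le1$, then all problems in $\PP_\nu$ are solved if and only if $a>(1-\nu)/2$.
\end{enumerate}
\end{proposition}

The restriction $\nu>0$ in the converse results is also necessary, since the following step-size is not square integrable.

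\begin{proposition}\label{prop:half}
On a fixed connected undirected graph, averaging with $\alpha(t)=(1+t)^{-1/2}$ solves every problem with differentiable convex $f_i$.
\end{proposition}

\section{Technical Details and Proofs}\label{sec:proofs}

We write $(\K\phi)(t)=\int_0^t\kappa(t,s)\alpha(s)\phi(s)\,ds$. Two estimates for this operator are given in Lemma~\ref{lem:K} of the Appendix.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:flow}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $x^*\in X^*$, choose $g_i\in\partial f_i(x^*)$ with $\sum_ig_i=0$, and let $\delta$ be the corresponding bias bound. Define
\[
D(\z)=\sum_i\big(f_i(z_i)-f_i(x^*)-\langle g_i,z_i-x^*\rangle\big)\ge0 .
\]
Along the solution, put $h_i=\nabla f_i(y_i)-g_i$ and $R=1+\|\y-\one x^*\|$, and abbreviate $D(\y(t))$ to $D$. Then $\h\in\partial D(\y)$ and $\u+\alpha\g=-\alpha\h$, so~\eqref{eq:bias} gives
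\begin{equation}\label{eq:e}
\|\e\|\le\delta+\K\|\h\| .
\end{equation}
Let $V=\|\bar x-x^*\|^2/(2c_1)$. By II, the zero-sum property of $\g$, and convexity,
\begin{equation}\label{eq:V}
\dot V=-\alpha\langle\h,\y-\one x^*\rangle+\alpha\langle\h,\e\rangle\le-\alpha D+\alpha\|\h\|\|\e\| .
\end{equation}

\emph{Step 1: the perturbation.} Assumption~\ref{as:f} provides $K$ such that $\|\h\|\le KR$ and
\begin{equation}\label{eq:descent}
D(\y+\z)\le D+\langle\h,\z\rangle+KR^{1-\nu}\|\z\|^q\qquad\text{whenever }\|\z\|\le R .
\end{equation}
Put $\zeta=\|\h\|/R\le K$. If $\nu>0$, take $\z$ opposite to $\h$, of length $R(\zeta/(2K))^{1/\nu}$. The left side of~\eqref{eq:descent} is nonnegative, so
\begin{equation}\label{eq:lower}
D\ge cR^2\zeta^{q'} .
\end{equation}
We claim that there are $\theta\in(0,1)$ and a nonnegative $\varepsilon\in L^1_\alpha$ with
\begin{equation}\label{eq:young}
\delta\|\h\|+\tfrac12\mu\|\h\|^2\le\theta D+\varepsilon R^2 .
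\end{equation}
Since $R\ge1$, the left side is at most $R^2(\delta\zeta+\frac12\mu\zeta^2)$. For $\nu=0$, take $\varepsilon=C(\delta+\mu)$. For $0<\nu<1$, Young's inequality and~\eqref{eq:lower} allow $\theta=\frac12$ and $\varepsilon=C(\delta^q+\mu^m)$.

For $\nu=1$, \eqref{eq:lower} gives $\frac12\mu\|\h\|^2\le C\mu D$. In situation (a) we may take $C=H$, because $0\le D(\y-\h/H)\le D-\|\h\|^2/(2H)$. In all cases there are therefore $\theta_0<1$ and $T_0$ with $\frac12\mu\|\h\|^2\le\theta_0D$ after time $T_0$. Before $T_0$ this term is at most $CR^2$. Moreover, $\delta\|\h\|\le\frac12(1-\theta_0)D+C\delta^2$. This proves~\eqref{eq:young}.

Combining~\eqref{eq:e}, Lemma~\ref{lem:K}(i) and~\eqref{eq:young}, we obtain
\begin{equation}\label{eq:pert}
\int_0^T\alpha\|\h\|\|\e\|\le\theta\int_0^T\alpha D+\int_0^T\alpha\varepsilon R^2 .
\end{equation}
By~\eqref{eq:V}, it follows that
\begin{equation}\label{eq:energy}
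V(T)+(1-\theta)\int_0^T\alpha D\le V(0)+\int_0^T\alpha\varepsilon R^2 .
\end{equation}

\emph{Step 2: boundedness.} Let $\hat R(t)$ and $\hat V(t)$ be the suprema of $R$ and $V$ over $[0,t]$. By~\eqref{eq:e},
\[
R(t)\le C\big(1+\hat V(t)^{1/2}\big)+K\mu(t)\hat R(t).
\]
For $\nu=1$ the factor $K$ here may be replaced by $H$. In all cases the coefficient of $\hat R$ is eventually bounded by a constant less than one. Taking suprema gives $\hat R^2\le C(1+\hat V)$. Now~\eqref{eq:energy} and Gronwall's inequality show that $V$ and $R$ are bounded. In situation (b) this step is not needed, and Step~1 uses Assumption~\ref{as:f} only on a bounded set.

\emph{Step 3: convergence.} By~\eqref{eq:energy} and~\eqref{eq:pert}, both $D$ and $\|\h\|\|\e\|$ belong to $L^1_\alpha$. Hence~\eqref{eq:V} shows that $V$ has a limit. The function $\|\h\|$ is bounded and belongs to $L_\alpha^{q'}$, by~\eqref{eq:lower} if $\nu>0$. So $\|\e\|\in L^q_\alpha$ by~\eqref{eq:e} and Lemma~\ref{lem:K}(ii).

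If $\mu\to0$, then~\eqref{eq:e} gives $\e\to0$. In situation (a), split the integral $\K\|\h\|$ at a fixed time $T$. The first part tends to zero by dominated convergence. The second is at most $(\sup\kappa\,\sup\mu\int_T^\infty\alpha\|\h\|^2)^{1/2}$, which is small for large $T$. So again $\e\to0$.

For large $t$ we can apply~\eqref{eq:descent} with $\z=\one y_i-\y$, whose norm is at most $(1+\sqrt n)\|\e\|$. This gives
\[
F(y_i)-F^*=D(\one y_i)\le D+C\|\h\|\|\e\|+C\|\e\|^q ,
\]
and so $F(y_i)-F^*\in L^1_\alpha$. Since $\int\alpha=\infty$, the bounded curve $\bar x$ has a cluster point in $X^*$. Repeat the argument with this point as $x^*$. The limit of $V$ is then zero, and $y_i\to x^*$ for all $i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:flow}]
The lag is the convolution of $\alpha\in L^{2+\nu}$ with $c_2\lambda^{|t|}$. It is thus bounded, tends to zero, and lies in $L^{2+\nu}$. H\"older's inequality gives $\int\alpha\mu^q<\infty$ and $\int\alpha(t)\lambda^{qt}dt<\infty$. Since $m\ge q$, Assumption~\ref{as:lag} holds, and Theorem~\ref{thm:main} applies with the bias bound~\eqref{eq:trivial}.
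\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
We first construct a family of convex functions of $(p,r)\in\R^2$, indexed by sign sequences. The $j$th sign decides in which direction a displacement $|r|\approx2^{-j}$ pushes $p$. Let $\Sigma$ be the compact space of sequences $\sigma=(\sigma_j)_{j\ge0}$ in $\{-1,1\}$, with the product topology.

\begin{lemma}\label{lem:G}
Let $\nu\in(0,1]$. There are convex functions $G_\sigma\ge0$, $\sigma\in\Sigma$, with zero set $[-1,1]\times\{0\}$ and the following properties.
\begin{enumerate}[(i)]
\item The gradients are bounded and $\nu$-H\"older, uniformly in $\sigma$, and $\sigma\mapsto\nabla G_\sigma$ is continuous in the supremum norm.
\item Everywhere $r\,\partial_rG_\sigma\ge0$ and $|\partial_rG_\sigma|\le C|r|^\nu$. For $|p|\le3/2$ and $|r|\le1$, also $r\,\partial_rG_\sigma\ge c|r|^q$.
\item If $\sigma_j=\tau$ for all $j\ge J$, then $-\tau\,\partial_pG_\sigma\ge c|r|^q$ whenever $|p|\le3/2$, $\tau p\le1$ and $|r|\le2^{-J}$.
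\end{enumerate}
\end{lemma}
\begin{proof}
Let $\chi$ vanish on $(-\infty,0]$ and satisfy $\chi'(s)=\min\{s,1\}$ for $s\ge0$. For $\tau=\pm1$, consider the trapezoid $T_\tau=\{(p,\rho):|p|\le2,\ |\rho|\le3+\tau p\}$, and let $B_\tau=\chi(\operatorname{dist}(\cdot,T_\tau))$. Define
\[
G_\sigma(p,r)=\chi(|p|-1)+\sum_{j\ge0}2^{-jq}B_{\sigma_j}(p,2^jr).
\]
This function is convex, nonnegative and even in $r$, and it has the stated zero set. If $\pi$ is the projection onto $T_\tau$, then
\begin{equation}\label{eq:gradB}
\nabla B_\tau(z)=\frac{z-\pi z}{\max\{1,\|z-\pi z\|\}} .
\end{equation}

(i) The map~\eqref{eq:gradB} is bounded by one and is $1$-Lipschitz. So the gradient of the $j$th term is bounded by $2^{-j\nu}$ and is $2^{j(1-\nu)}$-Lipschitz. This gives boundedness and continuity in $\sigma$. For $\nu<1$ it also gives the H\"older bound, since $\sum_j\min\{2^{1-j\nu},2^{j(1-\nu)}s\}\le Cs^\nu$.

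Let $\nu=1$. On the strip $|\rho|<1$, the function $B_\tau$ equals $\chi(|p|-2)$. Outside the strip, the local Lipschitz constant of~\eqref{eq:gradB} is at most $1/\max\{1,|\rho|-5\}\le6/|\rho|$. The local Lipschitz constants of the gradients of the terms at $(p,r)$ therefore sum to at most
\[
\sum_j4^{-j}+\sum_{j:\,2^j|r|\ge1}\frac6{2^j|r|}\le14 .
\]
Integration along segments gives the Lipschitz bound.

(ii) The first two claims follow from convexity, evenness and (i). For $0<|r|\le1$, choose $j$ with $6\le2^j|r|\le12$. Then $B_{\sigma_j}(p,2^jr)\ge\chi(1)$, and so $r\,\partial_rG_\sigma\ge G_\sigma(p,r)-G_\sigma(p,0)\ge c|r|^q$ for $|p|\le3/2$.

(iii) By symmetry, let $\tau=1$. Take $z=(p,\rho)\notin T_1$ with $|p|<2$. We claim that the first component of $z-\pi z$ is negative. This is clear if $\pi z$ lies on the side $p=2$, and at all other boundary points every nonzero outward normal has a negative first component. Hence $\partial_pB_1\le0$ for $|p|<2$. By compactness, $\partial_pB_1\le-c$ for $|p|\le3/2$ and $6\le|\rho|\le12$.

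In the region of (iii), the terms with $j<J$ have zero gradient. All other terms, including $\chi(|p|-1)$, have a nonpositive $p$-derivative. If $r\ne0$, an index with $6\le2^j|r|\le12$ exceeds $J$, and its term contributes at most $-c|r|^q$.
\end{proof}

All our converse results rest on the next statement.

\begin{proposition}\label{prop:baire}
Let $\nu\in(0,1]$. Consider a linear system satisfying II that is centered, or is a tracker with bounded lag. Suppose that~\eqref{eq:fb} solves every problem in $\PP_\nu$. Then, for every admissible scalar initial condition and every zero-sum $g\in\R^n$, there is a scalar run with input $-\alpha(g+v)$ whose output $r$ satisfies
\[
r(t)\to0,\qquad\|r\|\in L^q_\alpha,\qquad r_iv_i\ge0,\qquad|v_i|\le C|r_i|^\nu ,
\]
and $r_iv_i\ge c|r_i|^q$ for all large $t$.
\end{proposition}
\begin{proof}
For $\sigma\in\Sigma$, let $f_i(p,r)=g_ir+G_\sigma(p,r)$. This problem is in $\PP_\nu$. Start both coordinates from the given initial condition, and write $y_i=(p_i,r_i)$.

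By~\eqref{eq:linear}, the closed loop is a Volterra equation with a bounded continuous nonlinearity. On compact time intervals, the values of its right-hand side form a uniformly bounded and equicontinuous family, uniformly in $\sigma$. The Schauder--Tychonoff theorem therefore gives a solution on $[0,\infty)$ for each $\sigma$. By the Arzel\`a--Ascoli theorem and Lemma~\ref{lem:G}(i), the set of pairs $(\sigma,\y)$ with $\y$ a solution for $\sigma$ is compact under locally uniform convergence.

The second coordinate of any solution is a scalar run with $v_i=\partial_rG_\sigma(y_i)$. By hypothesis, all $y_i$ converge to a point $(p_\infty,0)$ with $|p_\infty|\le1$. In view of Lemma~\ref{lem:G}(ii), it is enough to find one solution with $\|r\|\in L^q_\alpha$. Suppose there is none.

Let $\sigma$ be eventually equal to $\tau$. We claim that every solution has $p_\infty=\tau$. Otherwise all outputs eventually lie in the region of Lemma~\ref{lem:G}(iii). By II, the first coordinate $\bar p$ of $\bar x$ then satisfies
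\[
\tau\,\dot{\bar p}\ge c\,\alpha\sum_i|r_i|^q
\]
for large $t$, so it is unbounded. But the outputs are bounded, and then so is $\bar x$, either because the system is centered or by III and boundedness of the lag. This proves the claim.

For an integer $k\ge1$ and $\tau=\pm1$, let $O_{k,\tau}$ be the set of $\sigma$ for which every solution has $\tau p_1(t)>1/2$ at some time $t\ge k$. Its complement is the projection of a compact set of pairs, so $O_{k,\tau}$ is open. By the claim it contains all sequences that are eventually equal to $\tau$, so it is dense. Baire's theorem gives a $\sigma$ that lies in all the sets $O_{k,\tau}$. No solution for this $\sigma$ converges, which is a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Assume (iii). Given a zero-sum $\g$, let $\e^{\g}$ be the matrix of the test errors of its columns. By linearity, $\delta=\|\e^{\g}\|$ is a bias bound, and it lies in $L^q_\alpha$. By III it is at most~\eqref{eq:trivial}, so it is bounded and tends to zero. Theorem~\ref{thm:main} gives (i). Clearly (i) implies (ii).

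Assume (ii), and fix a test run. Take the run of Proposition~\ref{prop:baire} with the same initial condition and the same $g$, and let $e$ be its error. Since the tracker is centered, $\|e\|\le2\sqrt n\|r\|$. By linearity,
\[
\|e^g\|\le2\sqrt n\|r\|+\K\|v\| .
\]
As $\nu q'=q$, we have $\|v\|\in L_\alpha^{q'}$. Lemma~\ref{lem:K}(ii) now gives (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:push}}
The system~\eqref{eq:push} is linear and satisfies II with $c_1=1/n$. It is centered, because $\sum_iw_i=n$ and $n\bar x=\sum_iw_iy_i$. For a scalar run and $\Phi\in C^2(\R)$, differentiation gives
\begin{align}
w_i\dot y_i&=\sum_{j\ne i}a_{ij}w_j(y_j-y_i)+u_i,\label{eq:ydot}\\
\frac d{dt}\sum_iw_i\Phi(y_i)&=-\sum_{i\ne j}a_{ij}w_j\big[\Phi(y_j)-\Phi(y_i)-\Phi'(y_i)(y_j-y_i)\big]+\sum_i\Phi'(y_i)u_i.\label{eq:Phi}
\end{align}

\begin{lemma}\label{lem:mix}
In a scalar run with zero input, $Z=\sum_iw_i(y_i-\bar x)^2$ is non-increasing. There is $\rho\in(0,1)$, depending only on $n$ and $p^*$, such that $Z(t_{k+1})\le\rho^2Z(t_k)$ whenever $t_{k+1}<\infty$.
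\end{lemma}
\begin{proof}
By~\eqref{eq:Phi}, $\dot Z=-\sum_{i\ne j}a_{ij}w_j(y_i-y_j)^2$. Let $\Delta=\max_iy_i(t_k)-\min_iy_i(t_k)$, so that $Z(t_k)\le n\Delta^2$. We may assume $\Delta>0$. Two consecutive values among the $y_i(t_k)$ bound an open interval $J$ of length $|J|\ge\Delta/n$.

Suppose that no output visits the middle third of $J$ during $[t_k,t_{k+1}]$. Then the agents on its two sides stay at least $|J|/3$ apart. This cut carries at least unit flow, so $Z$ drops by at least $p^*|J|^2/9$.

Otherwise, take $\Phi\ge0$ that vanishes outside $J$, equals one on the middle third, and has $|\Phi''|\le C/|J|^2$. The sum $\sum_iw_i\Phi(y_i)$ rises from zero to at least $p^*$. By~\eqref{eq:Phi} and Taylor's formula, its derivative is at most $C|\dot Z|/|J|^2$. In both cases $Z$ drops by at least $cp^*|J|^2\ge cp^*Z(t_k)/n^3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:push}]
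(i) All $t_k$ are finite, and $t_k\to\infty$ since $L$ is locally bounded. Put $I_k=[t_k,t_{k+1})$. The columns of $\Psi(\cdot,s)$ are outputs of zero-input runs started at time $s$ from unit vectors. Apply Lemma~\ref{lem:mix} to them and to the free response, and use $p^*\le w_i\le n$. It follows that~\eqref{eq:push} is a tracker with $\kappa=C\rho^{|k-l|}$ on $I_k\times I_l$.

On $I_k$ the lag equals $\mu_k=C\sum_l\rho^{|k-l|}A_l$, and $(\mu_k)\in\ell^{2+\nu}$. H\"older's inequality gives $\sum_kA_k(\rho^k+\mu_k)^q<\infty$. So Assumption~\ref{as:lag} holds, and the bias bound~\eqref{eq:trivial} has the required properties. By Theorem~\ref{thm:main}(b), it remains to show that $\y$ is bounded.

Use $x^*$, $\g$, $\h$ and $D$ from the proof of that theorem. Let $\y^0$ be the output of the run with initial state $\one x^*$ and input $-\alpha\g$. Then $\|\y^0-\one x^*\|\le\|\g\|\mu$, and hence $D(\y^0)\le C\mu^q$. The difference of the two runs has input $-\alpha\h$. Applying~\eqref{eq:Phi} to each of its coordinates and using convexity, we get
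\[
\frac12\frac d{dt}\sum_iw_i\|y_i-y_i^0\|^2\le\alpha\langle\h,\y^0-\y\rangle\le\alpha D(\y^0)\le C\alpha\mu^q .
\]
The right side is integrable, so $\y$ is bounded.

(ii) Suppose that all problems in $\PP_\nu$ are solved. Take $g=(n-1,-1,\dots,-1)^T$, so that $g_S=\sum_{i\in S}g_i$ satisfies $|g_S|\ge1$ for every cut $S$. Consider the run of Proposition~\ref{prop:baire}, and put $M=\max_i|r_i|\in L^q_\alpha$ and $X_S=\sum_{i\in S}w_ir_i$. After some time $T_0$ we have $\sum_i|v_i|\le1/2$. Then~\eqref{eq:ydot} and~\eqref{eq:push} give, with $C_0=n/p^*$,
\begin{equation}\label{eq:cut}
\dot M\le C_0\alpha,\qquad|X_S|\le nM,\qquad|\dot X_S+\alpha g_S|\le\tfrac12\alpha+nMa_S .
\end{equation}
Fix $\epsilon>0$ with $n\epsilon(1+\epsilon+C_0)\le1/16$. We claim that every compact interval $J\subset[T_0,\infty)$ with $\int_Ja_S\le\epsilon$ for some $S$ satisfies
\begin{equation}\label{eq:claim}
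\int_J\alpha M^q\ge cA^{1+q},\qquad\text{where }A=\int_J\alpha .
\end{equation}
Assume $A>0$, and divide $J$ into quarters of equal $\alpha$-measure. If $M\ge\epsilon A$ on the first two quarters, \eqref{eq:claim} holds. Otherwise $M(s)<\epsilon A$ at some time $s$ in them, and $M\le(\epsilon+C_0)A$ on the part of $J$ after $s$. For $t$ in the last quarter, integrating~\eqref{eq:cut} from $s$ to $t$ gives
\[
nM(t)\ge|X_S(t)|\ge\frac A8-n\epsilon A-n\epsilon(\epsilon+C_0)A\ge\frac A{16},
\]
and~\eqref{eq:claim} holds again.

If some cut had finite total flow, \eqref{eq:claim} would apply with arbitrarily large $A$, contradicting $M\in L^q_\alpha$. So all $t_k$ are finite, and on each $I_k$ some cut carries flow exactly one. Fix an integer $N\ge1/\epsilon$ and divide $I_k$ into $N$ intervals of equal $\alpha$-measure. On one of them that cut carries flow at most $\epsilon$. Hence $\int_{I_k}\alpha M^q\ge c(A_k/N)^{2+\nu}$ for all large $k$, and $\sum_kA_k^{2+\nu}<\infty$.
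\end{proof}

\subsection{Proof of Theorem~\ref{thm:lti}}
\begin{proof}
The error of a test run has the form $e^g(t)=-\alpha(t)E_0g+\eta(t)$, where
\[
\|\eta(t)\|\le C\lambda^t+C\int_0^t\lambda^s\big(\alpha(t-s)-\alpha(t)\big)ds .
\]
Thus $\eta$ is bounded and tends to zero. It is integrable, because $\int_s^\infty(\alpha(t-s)-\alpha(t))\,dt\le s\alpha(0)$. In particular $\|\eta\|\in L^q_\alpha$.

In case (i), $\delta=\|\e^{\g}\|$ is therefore a bias bound as required in Theorem~\ref{thm:main}. If $\nu<1$, then $m+1=2/(1-\nu)$, and Assumption~\ref{as:lag} follows as in the proof of Corollary~\ref{cor:flow}. If $\nu=1$, the lag tends to $2c_2\lim\alpha/|\log\lambda|<1/H$, and Theorem~\ref{thm:main}(a) applies. In case (ii), all test errors lie in $L^2_\alpha$ if and only if $\int\alpha^3<\infty$, and Theorem~\ref{thm:exact} applies.
\end{proof}

\subsection{Proofs of Propositions~\ref{prop:sharp} and~\ref{prop:half}}
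\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
In the variables $y$ and $w$, the system~\eqref{eq:one} reads $\dot w=w-y$ and $\dot y=2(w-y)-u$.

(i) Let $y(0)=w(0)$ be large. As long as $t\le1$ and $y$ has been increasing, $w(t)\ge-\int_0^t\exp(t-s)y(s)\,ds\ge-2y(t)$. Hence
\[
\dot y\ge\alpha(1)y^{1+\epsilon}-6y\ge\tfrac12\alpha(1)y^{1+\epsilon}.
\]
So $y$ keeps increasing, and it escapes before time one if $y(0)$ is large enough.

(ii) Sufficiency is Theorem~\ref{thm:lti}(i). Conversely, suppose that all problems in $\PP_\nu$ are solved. Take the run of Proposition~\ref{prop:baire} with $g=0$ and $x(0)=1$. The function $Z=r^2+2w^2$ satisfies
\[
\dot Z=4w^2-4r^2+2\alpha rv\ge-4Z ,
\]
so it never vanishes. For large $t$ we have $rv\ge c|r|^{1+\nu}$. So there is $c'>0$ such that $\dot Z\ge0$ whenever $Z\le c'\alpha^{2/(1-\nu)}$. Since $\alpha$ decreases, it follows that $Z\ge c\,\alpha^{2/(1-\nu)}$ for all large $t$.

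The input is bounded, so $w=(r+x)/2$ grows at most linearly. Therefore $w(t)=\int_0^\infty\exp(-s)r(t+s)\,ds$. As $\alpha(t)\le(1+s)\alpha(t+s)$, Minkowski's inequality gives $w\in L^q_\alpha$. Thus $Z^{1/2}\in L^q_\alpha$, which forces $\int\alpha^{2/(1-\nu)}<\infty$, that is, $a>(1-\nu)/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:half}]
Put $P=\langle\x,L\x\rangle$, $\phi=\sum_if_i(x_i)-F^*$ and $U=P/\alpha^2+2\phi/\alpha$. Since $L$ is symmetric and $\dot\alpha=-\alpha^3/2$, every $x^*\in X^*$ satisfies
\[
\dot U=-2\|\dot\x\|^2/\alpha^2+P+\alpha\phi,\qquad\frac12\frac d{dt}\|\x-\one x^*\|^2\le-P-\alpha\phi .
\]
Hence $U+\frac12\|\x-\one x^*\|^2$ is non-increasing. The gradients at $x^*$ form a zero-sum matrix $\g$, so convexity and connectivity give $\phi\ge\langle\g,\x\rangle\ge-C\sqrt P$. Therefore $U\ge P/\alpha^2-C\sqrt P/\alpha$ is bounded below.

It follows that $U+\frac12\|\x-\one x^*\|^2$ converges, that $\x$ and $U$ are bounded, that $P=O(\alpha^2)$, and that $\phi\le C\alpha$. Every cluster point of $\x$ thus has the form $\one x^*$ with $x^*\in X^*$. For two cluster points $\one x'$ and $\one x''$, the difference $\|\x-\one x'\|^2-\|\x-\one x''\|^2$ converges. Its limit equals both $n\|x'-x''\|^2$ and $-n\|x'-x''\|^2$, so $x'=x''$.
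\end{proof}

\section{Conclusions and future work}\label{sec:concl}
For H\"older gradients and under the lag condition, the error of a centered linear tracker on linear objectives decides whether gradient feedback converges on all convex objectives. For averaging and push-sum this gives an exact condition on the flows across cuts. Our converse does not cover $\nu=0$, where Proposition~\ref{prop:half} shows that a different criterion is needed. It also leaves open the exact condition for an individual nonlinear tracker, and for push-sum with weights that are not bounded away from zero.

\appendix
\section*{Appendix}
The following estimates are variants of Schur's test.

\begin{lemma}\label{lem:K}
Let $\phi\ge0$ be measurable.
\begin{enumerate}[(i)]
\item For every $T$, $\int_0^T\alpha\,\phi\,\K\phi\le\frac12\int_0^T\alpha\mu\phi^2$.
\item If $\mu\in L^m_\alpha$ and $\phi\in L^{q'}_\alpha$, then $\K\phi\in L^q_\alpha$.
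\end{enumerate}
\end{lemma}
\begin{proof}
(i) By symmetry of $\kappa$, the left side is half the integral of $\kappa(t,s)\alpha(t)\alpha(s)\phi(t)\phi(s)$ over $[0,T]^2$. Now use $2\phi(t)\phi(s)\le\phi(t)^2+\phi(s)^2$.

(ii) Let $\psi\ge0$. The Cauchy--Schwarz inequality for the measure $\kappa(t,s)\alpha(t)\alpha(s)\,ds\,dt$, followed by H\"older's inequality with $1/m+2/q'=1$, gives
\[
\int_0^\infty\alpha\,\psi\,\K\phi\le\Big(\int_0^\infty\alpha\mu\psi^2\Big)^{1/2}\Big(\int_0^\infty\alpha\mu\phi^2\Big)^{1/2}\le\|\mu\|_{L^m_\alpha}\|\psi\|_{L^{q'}_\alpha}\|\phi\|_{L^{q'}_\alpha}.
\]
The claim follows by duality.
\end{proof}

\end{document}
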